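# Depth without exploding gradients - computation, collapse, and the price in width

Claude

*Autonomous unpublished manuscript*

## Abstract

It is commonly believed that a deep network must amplify gradients, collapse its inputs or stay nearly linear, and that depth owes its power to the first of these. We show that neither belief holds for networks in general. We study ReLU ResNets in which the Jacobian between any two blocks is orthogonal wherever it exists. These networks compute every Boolean circuit with a margin within a factor $1-\epsilon$ of the best possible for a 1-Lipschitz function. Their size is polynomial for circuits of polylogarithmic depth and quasi-polynomial for all circuits. Earlier constructions lose exponentially in either margin or size.

On encoded inputs, the same networks run any reversible computation while preserving all pairwise distances, at all layers, up to a factor $1-\epsilon$. It follows that if networks with gradient scale 1 can be flattened to polylogarithmic depth, then so can every efficient computation. The proof runs the sum-check protocol by means of reflections and pays for each step with a small amount of domain bias.

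## 1 Introduction

The standard explanations of the power of depth rely on expansion. A deep network can stretch a line until it oscillates exponentially often (Telgarsky, 2016), and random networks become expressive when they become chaotic (Poole et al., 2016). The same expansion produces exploding gradients. In this paper, we ask how much of the power of depth survives when expansion is ruled out entirely.

**The tradeoff.** Philipp, Song and Carbonell (2017) measured gradient explosion by the *gradient scale coefficient* (GSC). The vanilla architectures they examined either had an exploding GSC, mapped different inputs to nearly the same representation (a *collapsing domain*), or were close to linear (*pseudo-linearity*). They argued that this tension is inherent and supported this with an entropy inequality. They left open whether an architecture could escape by violating the assumptions of that inequality.

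**The value of depth.** The same authors asked whether depth contributes anything besides a larger gradient scale. Depth separations such as those of Telgarsky (2016) and Safran (2026) do not settle this, because their targets have very large gradients relative to the size of the domain.

**Networks that cannot explode.** Orthogonal weights and suitable nonlinearities make every Jacobian orthogonal (Chernodub and Nowicki, 2016; Anil et al., 2019). Networks with 1-Lipschitz layers are now known to approximate all 1-Lipschitz maps (Murari et al., 2025, 2026). However, universal approximation takes a size exponential in the input dimension. It does not tell us whether a function that is cheap for an unconstrained network remains cheap under the constraint.

Our contributions are as follows:

1. We show that networks with orthogonal Jacobians simulate arbitrary circuits with nearly optimal margin. The overhead is polynomial at polylogarithmic depth and quasi-polynomial in general (section 3). To our knowledge, no subexponential bound was known.
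2. We deduce that the product of layer-wise Lipschitz constants needed to approximate a ReLU network can be bounded independently of that network's depth (section 3).
3. We construct networks that have GSC exactly 1, almost no domain collapse and almost no linear component (section 4).
4. We show that flattening such networks is as hard as flattening all circuits (section 4).
5. We show that a quantitative form of the tradeoff does hold, and that it is governed by width (section 6).

Section 5 explains the construction. We discuss related work in section 7 and conclude in section 8. Our results concern what networks can represent. The weights are designed, and we make no claim that training finds them.

## 2 Ruling out explosion - folding networks

### 2.1 Notation and terminology

We number layers from the input and write $x_l$ for the activation vector at layer $l$. The Euclidean length is $|\cdot|$. If $\mathcal J$ is the Jacobian of $x_l$ with respect to an earlier $x_k$ of the same dimension, the GSC between these layers is $\|\mathcal J\|_{qm}|x_k|/|x_l|$. Here $\|\mathcal J\|_{qm}$ is the quadratic mean of the singular values.

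A *circuit of width $s$ and depth $D$* pads its input $z\in\{0,1\}^n$ with zeros to obtain $v^0\in\{0,1\}^s$. It then computes $v^1,\dots,v^D\in\{0,1\}^s$, where each entry of $v^t$ is the AND of two possibly negated entries of $v^{t-1}$. The output is an initial segment of $v^D$. Any circuit of fan-in two and depth $D$ with $s$ gates and inputs can be put in this form with width $O(s)$ and depth $O(D)$.

The main text gives informal statements. Precise statements and proofs are in sections C and D.

### 2.2 Folding networks

**Definition 1.** A *folding block* of width $w$ is a map on $\mathbb R^w$ of the form
$$x\mapsto x-2U^T\,\mathrm{ReLU}(Ux),$$
where the rows of $U$ are orthonormal. We allow $U$ to have no rows, which gives the identity. A block with one row is a *fold*, and that row is its *normal*. A *folding network* of depth $L$ is a composition of $L$ blocks. Its *size* is $wL$.

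This is a ResNet with identity skip connections and no bias parameters. It is a special case of the layer of Meunier et al. (2022).

**Proposition 1.** *A folding network preserves lengths, never increases distances and never decreases inner products. All Jacobians between blocks are orthogonal, so every GSC between blocks equals 1. (See section C.1 for details.)*

This holds throughout the input space, not only at the data. The distinction matters, because a network that saturates can have small gradients at the data and enormous gradients in between.

Skip connections are not essential. In a suitable basis, a block applies $t\mapsto-|t|$ to some coordinates and leaves the rest alone. On bounded inputs, a vanilla network with orthogonal weights and the absolute value nonlinearity does the same if we add a large bias to the remaining coordinates and subtract it in the next layer.

## 3 The power of folding networks - every circuit at gradient scale 1

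The usual way to simulate an AND gate is $\mathrm{ReLU}(u+v-1)$, whose gradient has length $\sqrt2$. Copying a wire also stretches distances. If we rescale each layer to be 1-Lipschitz, the output of a circuit of depth $D$ shrinks to $2^{-\Omega(D)}$. No later layer can restore it, since a 1-Lipschitz map never moves two points apart. Our main result is that this loss can be avoided almost entirely.

**Theorem 1.** *Let $C$ be a circuit of width $s$ and depth $D$ with one output bit, and write bits as $\pm1$. A folding network, preceded by an isometric embedding and followed by a projection onto a unit vector, computes $\gamma\,C(x)$ for all $x\in\{\pm1\}^n$, where $\gamma\ge1-\epsilon$. Its size is*
$$s^{\,O\left(1+\frac{\log(D/\epsilon)}{\log\log s}\right)}.\tag{1}$$
*(See section D.1 for details.)*

The margin is optimal up to $\epsilon$. A non-constant $C$ changes sign between two inputs at distance 2, so no 1-Lipschitz function achieves $\gamma>1$.

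The size (1) is polynomial in $s$ when $D/\epsilon$ is polylogarithmic. It is $s^{O(\log s/\log\log s)}$ when $D/\epsilon$ is polynomial. Alternatively, we can make the depth polynomial in $D\log s/\epsilon$, at width $(D\log s/\epsilon)^{O(\log s)}$.

The theorem also applies to real-valued networks. The product of layer-wise Lipschitz constants is the standard certificate that gradients are bounded, and it typically grows exponentially with depth.

**Corollary 1.** *Suppose a ReLU network computes a $\Lambda$-Lipschitz function from $[0,1]^d$ to $[0,1]$. Then it is uniformly $\epsilon$-approximated by a network whose layer-wise Lipschitz constants have product $O((d\Lambda/\epsilon)^3)$, regardless of the original depth and weights. The overhead is quasi-polynomial, and polynomial at polylogarithmic depth. (See section D.2 for details.)*

## 4 Escaping the tradeoff - no explosion, no collapse, no pseudo-linearity

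The network of theorem 1 ends by reducing its input to one bit. To study collapse, we turn to computations that keep all their information, and we present the data as nearly orthogonal unit vectors.

**Theorem 2.** *Given $s$, $D$ and $\epsilon$, there is an encoding $E$ of bit strings by unit vectors with the following property. For every circuit $C$ of width $s$ and depth $D$ that maps $n$ bits to $n$ bits, a folding network of size (1) maps each $E(z)$ to within $\epsilon$ of $E(C(z))$. If $C$ is injective, any two distinct inputs have representations with inner product in $[0,\epsilon]$ at every layer. (See section D.3 for details.)*

For injective $C$, every pairwise distance therefore keeps at least a $1-\epsilon$ fraction of its value. The fraction of the signal explained by the mean representation, which Philipp et al. use to measure *domain bias*, is at most $\epsilon+2^{-n}$. Such a network can nevertheless be far from linear.

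**Corollary 2.** *Some of these networks have polynomial size, while the best affine function of the input explains only an exponentially small fraction of the variance of the output. (See section D.4 for details.)*

This does not contradict the entropy inequality of Philipp et al., which assumes that the data has a density. It shows that the escape they left open exists.

These networks are also as hard to flatten as general circuits.

**Corollary 3.** *Suppose every folding network can be approximated to constant accuracy on the unit sphere by an unconstrained ReLU network of polylogarithmic depth and quasi-polynomial size. Then every circuit is computed by a ReLU network of polylogarithmic depth and quasi-polynomial size. (See section D.5 for details.)*

For weights of quasi-polynomial bit length, this conclusion would give every polynomial-time computation circuits of polylogarithmic depth. That is widely believed to be false.

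**Summary.** If great depth is needed for any efficient computation, then it is needed for one that a network performs at gradient scale exactly 1.

## 5 The origin of this power - computing with domain bias

The construction has four parts. The first says what one fold can do.

**Proposition 2.** *A fold can move one point to any position of the same length, while fixing all points that are at least as close to the new position as to the old one. (See section C.2 for details.)*

Suppose our points have the form $\alpha a_i+\beta c$. The $a_i$ carry the signal, and $c$ is a direction common to all points, so $\beta$ measures domain bias. Increasing $\beta$ for one point brings it closer to all the others. This leaves room to change its signal at the same time.

**Proposition 3.** *If the signals $a_1,\dots,a_M$ have pairwise inner products at most $\theta$, then folds can implement an arbitrary lookup table on them. Slightly more than a $\theta$ fraction of the signal power turns into domain bias. The number of folds is proportional to $M$. (See section C.3 for details.)*

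The cost does not depend on how nonlinear the table is. It depends only on how far its inputs are from orthogonal. But we cannot afford a table with $2^n$ entries. We must break the computation into *small* tables whose valid inputs are still nearly orthogonal. The truth table of a gate does not qualify, because $(0,0)$ and $(0,1)$ agree in half their positions.

We therefore store the state of the circuit as the table of values of a multivariate polynomial over a finite field. Each value is stored as a one-hot vector.

**Definition 2.** A *line step* splits such a table into lines parallel to one axis and rewrites each line as a function of its own contents.

**Proposition 4.** *A folding network performs a line step on all lines at once. If the possible contents of a line agree in at most a $\theta$ fraction of positions, the cost in signal power is about $\theta$. (See section C.4 for details.)*

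On a line, our polynomial is univariate and has low degree. There are few such polynomials, and any two agree in very few positions. Enlarging the field makes $\theta$ as small as we wish. It remains to see that line steps suffice.

**Proposition 5.** *One layer of a circuit of width $s$ can be computed by $O(\log s)$ line steps on polynomials of low degree. (See section C.5 for details.)*

This last part is the sum-check protocol, read from the inputs towards the output. Theorems 1 and 2 follow by making $\theta$ small compared with the reciprocal of the number of steps.

## 6 What remains of the tradeoff - the role of width

Our networks become wider as $D/\epsilon$ grows. Some such growth is necessary for a network to be nonlinear many times in succession.

**Theorem 3.** *Cut a folding network of width $w$ into consecutive stages. On a dataset of unit vectors, let $\nu_t$ be the mean squared error of the best orthogonal linear fit to stage $t$. If no inner product grows by more than $\epsilon$ across the whole network, then*
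$$\sum_t\nu_t^2\le2w\epsilon^2.$$
*(See section D.6 for details.)*

At fixed width, a folding network that avoids collapse well enough is pseudo-linear, as Philipp et al. expected. A network with $T$ strongly nonlinear stages needs width $\Omega(T/\epsilon^2)$.

## 7 Related work

We build on the concepts and questions of Philipp et al. (2017). Philipp and Carbonell (2018) refined the GSC into the nonlinearity coefficient, which equals 1 for linear networks. When Jacobians are orthogonal, its square is the total variance of the input divided by that of the output. For the networks of corollary 2 this ratio is at most $1/(1-\epsilon)$, so that coefficient does not detect their nonlinearity either. Pennington et al. (2017) study nearly orthogonal Jacobians in randomly initialized networks, whereas we ask what exactly orthogonal Jacobians permit.

The closest work on expressivity is that of Murari et al. (2025, 2026), who prove universality for 1-Lipschitz networks with scalar and vector outputs. Their theorems cover all 1-Lipschitz targets. Ours bound the size of the network by the computational complexity of the target.

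Several ingredients come from geometry. Brehm (1981) extended contractions of finite sets to piecewise isometries. Moving points through additional dimensions so that distances change monotonically goes back at least to Alexander (1985). Proposition 3 discretizes a motion of this kind. The single-stage case of theorem 3 is a standard Procrustes bound (see Arias-Castro et al., 2020).

The algebra in proposition 5 is not new. It is the sum-check protocol of Lund et al. (1992), applied layer by layer as in Goldwasser et al. (2015). Fortnow and Lund (1993) obtained the same division between polylogarithmic and polynomial depth for space-bounded verifiers, and our choice of parameters follows their idea. Spielman (1996) computed on polynomial codes by row and column operations to tolerate faults. Our encoding is a fingerprint in the sense of Buhrman et al. (2001), with a bias component added. Kalai et al. (2016) used related proof systems to show that approximate linear programming is hard even after preprocessing. Our contribution is the link in propositions 3 and 4, which turns the soundness error of such a protocol into the domain bias of a network with orthogonal Jacobians.

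Comparator circuits are a Boolean model that also cannot amplify differences. Cook et al. (2014) give evidence that they cannot efficiently simulate all circuits of polylogarithmic depth. Theorem 1 shows that, with real orthogonal weights, lack of amplification is no such obstacle. In spirit, our result resembles the discovery of Bennett (1973) that computation requires arbitrarily little dissipation.

## 8 Conclusion

**Summary.** Networks with gradient scale exactly 1 simulate all circuits with nearly optimal margin and at most quasi-polynomial overhead (section 3). They can avoid collapse and pseudo-linearity simultaneously (section 4). Each step costs a small amount of domain bias (section 5), and making that cost small requires width (section 6).

**Practical recommendations**

- **Do not infer shallowness from stable gradients alone.** Orthogonal Jacobians and nearly preserved distances are compatible with arbitrary sequential computation.
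- **Scale width together with depth in orthogonal networks.** Theorem 3 limits the number of nonlinear stages that a given width supports without collapse. Our own construction is far too large to use directly.

**Implications for deep learning research**

- **The power of depth does not come from gradient growth.** Expansion is one way to use depth, but it can be removed at quasi-polynomial cost.
- **Limits of Lipschitz networks imply circuit lower bounds.** Suppose a Boolean function needs folding networks of superpolynomial size to reach margin $1/2$ on $\{\pm1\}^n$. Then it has no circuits of polynomial size and polylogarithmic depth.

## A Further discussion - open questions

**Is polynomial overhead possible for all circuits?** We have not achieved this. By theorem 1, a negative answer would separate polynomial-size circuits from those that also have polylogarithmic depth.

**Can training find such networks?** Our results do not dispute that the tradeoff is real for common architectures at random initialization. Whether gradient descent can discover nearly orthogonal codes is open.

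**Can corollary 1 be sharpened?** We have not optimized its dependence on $d$, $\Lambda$ or $\epsilon$.

## B Further terminology, notation and conventions

- We fix $s\ge\max(n,16)$, $D\ge1$, $0<\epsilon\le\frac12$, and a power of three $h\ge3$.
- We set $m=\lceil\log_hs\rceil$ and $J=(D+2)(m+2)$. We let $q$ be the least power of three with $q\ge64hJ/\epsilon^2$.
- $\mathbb F$ is the field with $q$ elements, and $H\subset\mathbb F$ is a set of $h$ elements. We pad circuit states with zeros and index them by $H^m$.
- For $v:H^k\to\mathbb F$, the *extension* $\tilde v$ is the unique polynomial of degree less than $h$ in each variable that agrees with $v$ on $H^k$.
- The *sites* are the points $r=(a,b)$ of $R=\mathbb F^m\times\mathbb F^m$. A *table* is a map $T:R\to\mathbb F$. In each of the $2m$ axis directions, $R$ splits into $q^{2m-1}$ *lines*. A table restricted to a line is a *word*, that is, a map $\mathbb F\to\mathbb F$.
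- Our networks have one basis vector $e_{r,t}$ for each $r\in R$ and $t\in\mathbb F\cup\{*\}$, and a further $q^{2m-1}\cdot q^{3h-2}$ *scratch* coordinates. Their width is thus at most $q^{2m+3h}$.
- For $\alpha,\beta>0$, a table is stored as
$$[T]_{\alpha,\beta}=|R|^{-1/2}\sum_{r\in R}\big(\alpha e_{r,T(r)}+\beta e_{r,*}\big).$$
If $T$ and $T'$ agree on a fraction $p$ of the sites, then
$$\langle[T]_{\alpha,\beta},[T']_{\alpha,\beta}\rangle=p\alpha^2+\beta^2.\tag{2}$$

## C Propositions and proofs

### C.1 Proposition 1

**Proposition 1.** *Every folding network $f$ satisfies $|f(x)|=|x|$, $|f(x)-f(x')|\le|x-x'|$ and $\langle f(x),f(x')\rangle\ge\langle x,x'\rangle$. Its Jacobian exists almost everywhere and is orthogonal wherever it exists. At every such nonzero input, its GSC is 1.*

**Proof.** Extend the rows of $U$ to an orthonormal basis. In this basis, the block replaces some coordinates $t$ by $t-2\,\mathrm{ReLU}(t)=-|t|$ and fixes the others. So it preserves lengths, is 1-Lipschitz, and is an orthogonal linear map on each orthant.

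A composition of blocks therefore preserves lengths, is 1-Lipschitz, and is piecewise linear with finitely many orthogonal pieces. Where it is differentiable, its Jacobian is that of one of these pieces. The claim on inner products follows from $2\langle x,x'\rangle=|x|^2+|x'|^2-|x-x'|^2$. ∎

Any run of consecutive blocks is itself a folding network, so this covers all pairs of blocks.

### C.2 Proposition 2

**Proposition 2.** *Let $u\ne u'$ and $|u|=|u'|$. The fold with normal $\eta=(u-u')/|u-u'|$ maps $u$ to $u'$ and fixes every $y$ with $\langle y,u'-u\rangle\ge0$.*

**Proof.** Equal lengths give $\langle\eta,u\rangle=|u-u'|/2>0$. So $u$ is mapped to $u-|u-u'|\eta=u'$. For $y$ as stated, $\langle\eta,y\rangle\le0$, so the ReLU is inactive. ∎

When $u=u'$, we use the identity instead.

### C.3 Proposition 3

**Proposition 3.** *Given:*

- *unit vectors $a_1,\dots,a_M$ and $b_1,\dots,b_M$*
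- *orthonormal vectors $c,e_1,\dots,e_M$ that are orthogonal to all $a_i$ and $b_i$*
- *numbers $\alpha,\beta,\tau>0$ and $\theta\ge0$ with $\theta+\tau<1$*
- *an integer $K\ge(1+\alpha^2/\beta^2)/\tau$*

*Assume that $\langle a_i,a_j\rangle\le\theta$ and $\langle b_i,b_j\rangle\ge0$ for all $i\ne j$. Define $\alpha',\beta'>0$ by*
$$\alpha'^2=(1-\theta-\tau)\alpha^2,\qquad\beta'^2=\beta^2+(\theta+\tau)\alpha^2.$$
*Then a single composition of at most $(K+1)M$ folds maps $\alpha a_i+\beta c$ to $\alpha'b_i+\beta'c$ for every $i$. All normals lie in the span of the given vectors.*

**Proof.** We move the signal from $a_i$ to $e_i$ in $K$ sweeps, and from $e_i$ to $b_i$ in one more.

*The path.* Let $\delta=\alpha/K$ and $\lambda_k=\alpha-k\delta$ for $0\le k\le K$. Define
$$\beta_0=\beta,\qquad\beta_{k+1}=\beta_k+\theta\lambda_k\delta/\beta_k.$$
We have $2\lambda_k\delta=\lambda_k^2-\lambda_{k+1}^2+\delta^2$, as well as $\theta<1$, $\lambda_k\le\alpha$ and $\beta_k\ge\beta$. Hence
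$$\beta_{k+1}^2-\beta_k^2=2\theta\lambda_k\delta+\frac{\theta^2\lambda_k^2\delta^2}{\beta_k^2}\le\theta(\lambda_k^2-\lambda_{k+1}^2)+\delta^2\Big(1+\frac{\alpha^2}{\beta^2}\Big).$$
The last term is at most $\tau K\delta^2$. Also $kK\delta^2=\alpha(\alpha-\lambda_k)\le\alpha^2-\lambda_k^2$. Summing, we get
$$\beta_k^2-\beta^2\le(\theta+\tau)(\alpha^2-\lambda_k^2).\tag{3}$$
In particular, $\beta_K\le\beta'$. We now redefine $\beta_K:=\beta'$. Then (3) still holds, the $\beta_k$ are nondecreasing, and for all $k<K$,
$$\beta_k(\beta_{k+1}-\beta_k)\ge\theta\lambda_k\delta.\tag{4}$$
By (3), the number $\mu_k=(\alpha^2+\beta^2-\lambda_k^2-\beta_k^2)^{1/2}$ is real. We have $\mu_0=0$ and $\mu_K=\alpha'$. Set
$$u_i^k=\lambda_ka_i+\mu_ke_i+\beta_kc.$$
All these vectors have squared length $\alpha^2+\beta^2$, and $u_i^0=\alpha a_i+\beta c$.

*The first $K$ sweeps.* For $k=0,\dots,K-1$, and within each $k$ for $i=1,\dots,M$, apply the fold of proposition 2 that maps $u_i^k$ to $u_i^{k+1}$. At that moment, each other point is at $u_j^{k'}$ with $j\ne i$ and $k'\in\{k,k+1\}$. By (4),
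$$\begin{aligned}\langle u_j^{k'},u_i^{k+1}-u_i^k\rangle&=-\lambda_{k'}\delta\langle a_j,a_i\rangle+\beta_{k'}(\beta_{k+1}-\beta_k)\\&\ge-\theta\lambda_k\delta+\beta_k(\beta_{k+1}-\beta_k)\ge0.\end{aligned}$$
So the other points do not move. After these sweeps, point $i$ is at $\alpha'e_i+\beta'c$.

*The last sweep.* For $i=1,\dots,M$, move $\alpha'e_i+\beta'c$ to $\alpha'b_i+\beta'c$. The displacement is $\alpha'(b_i-e_i)$. Its inner product with a point $\alpha'e_j+\beta'c$ that has not yet moved is 0. Its inner product with a point $\alpha'b_j+\beta'c$ that has moved is $\alpha'^2\langle b_i,b_j\rangle\ge0$. Again, the other points are fixed. ∎

The $b_i$ need not be distinct. The factor $1-\theta$ cannot be improved: if $\langle a_i,a_j\rangle=\theta$ and $\langle b_i,b_j\rangle=0$, any 1-Lipschitz map has $\alpha'^2\le(1-\theta)\alpha^2$.

### C.4 Proposition 4

A line step is specified by an axis direction, a set $\mathcal W$ of words, and, for each line in that direction, a rule that maps $\mathcal W$ to arbitrary words. A table $T$ is *admissible* if its word on each of these lines lies in $\mathcal W$. Applying the rules then gives a table $T'$.

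**Proposition 4.** *Given a line step and $\alpha,\beta>0$, assume:*

1. *$|\mathcal W|\le q^{3h-2}$.*
2. *Distinct words of $\mathcal W$ agree in at most $\theta q$ positions, where $0\le\theta<1-1/q$.*
3. *$1+\alpha^2/\beta^2\le q/2$.*

*Then a folding network of depth at most $q^{3h}$ maps $[T]_{\alpha,\beta}$ to $[T']_{\alpha',\beta'}$ for every admissible $T$, where*
$$\alpha'^2=(1-\theta-1/q)\alpha^2,\qquad\alpha'^2+\beta'^2=\alpha^2+\beta^2.$$

**Proof.** Give each line $\ell$ its own $q^{3h-2}$ scratch coordinates. For a word $g$ on $\ell$, put
$$a_g=q^{-1/2}\sum_{r\in\ell}e_{r,g(r)},\qquad c=q^{-1/2}\sum_{r\in\ell}e_{r,*}.$$
These are unit vectors, and $\langle a_g,a_{g'}\rangle\ge0$ is the fraction of positions where $g$ and $g'$ agree. For $g\in\mathcal W$, let $b_g=a_{g'}$, where $g'$ is the image of $g$ under the rule for $\ell$.

If $T$ has the word $g$ on $\ell$, then the component of $[T]_{\alpha,\beta}$ in the coordinates of $\ell$ is $\sqrt{q/|R|}\,(\alpha a_g+\beta c)$. Folds commute with positive scaling. So we may apply proposition 3 with $\tau=1/q$ and $K=q^2-1$, using scratch coordinates as the $e_i$. Condition (3) ensures that $K$ is large enough. This rewrites the line with at most $q^2|\mathcal W|\le q^{3h}$ folds and returns its scratch coordinates to zero.

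Different lines use disjoint coordinates. Hence, for each $j$, the $j$-th folds of all lines have orthonormal normals and together form one block. ∎

Since $\alpha/\beta$ decreases, condition (3) remains true from step to step. We use two sets of words.

- **Polynomial steps.** $\mathcal W$ consists of the $q^{3h-2}$ polynomials of degree at most $3(h-1)$. We take $\theta=3h/q$. Then $\alpha^2$ is multiplied by a factor of at least $1-4h/q$.
- **Encoding steps.** Fix a map $\kappa:\mathbb F\to H$ whose fibers all have size $q/h$. $\mathcal W$ consists of the $q^h$ words that are constant on each fiber. We take $\theta=1-1/h$. Then $\alpha^2$ is multiplied by $(1-h/q)/h$.

### C.5 Proposition 5

A table *holds $v\in\mathbb F^{H^m}$ in its first half* if $T(a,b)=V(a)$ for a polynomial $V$ that agrees with $v$ on $H^m$ and has degree at most $2(h-1)$ in each variable. Holding $v$ in the second half is defined symmetrically.

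Let $\psi(t)=t(t-1)/2$. This is defined because $\mathbb F$ has characteristic 3, and it satisfies $\psi(0)=\psi(1)=0$ and $\psi(2)=1$. The AND of two literals is $\psi$ of their sum, and literals are affine functions. So each layer of a circuit has the form
$$v^t=\psi(A_tv^{t-1}+c_t)$$
over $\mathbb F$, with $\psi$ applied entrywise.

**Proposition 5.** *Let $A\in\mathbb F^{H^m\times H^m}$ and $c\in\mathbb F^{H^m}$. There is a sequence of $m+2$ polynomial steps that, for every $v$, turns any table holding $v$ in its first half into a table holding $\psi(Av+c)$ in its second half. There is another that turns it into the table $(a,b)\mapsto\widetilde{Av}(b)$. The same is true with the halves exchanged.*

We call these sequences a *gate round* and a *linear round*.

**Proof.** Let $\tilde A(b,a)$ be the extension of $A$, where $b$ indexes rows.

The first step multiplies the entry at each site $(a,b)$ by $\tilde A(b,a)$. An operation on individual entries is a line step in any direction. The result is $P_0(a,b)=\tilde A(b,a)V(a)$.

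For $i=1,\dots,m$, the next step works in direction $a_i$. It replaces each word $g$ by the constant word $\sum_{t\in H}g(t)$. The result is
$$P_i=\sum_{t\in H}P_{i-1}\big|_{a_i=t}.$$
After these steps, the table is
$$P_m(b)=\sum_{a\in H^m}\tilde A(b,a)\,v(a).$$
This polynomial has degree less than $h$ in each variable and agrees with $Av$ on $H^m$. So it equals $\widetilde{Av}$.

In a linear round, the last step leaves the table unchanged. In a gate round, it replaces the entry $t$ at site $(a,b)$ by $\psi(t+\tilde c(b))$. The result has degree at most $2(h-1)$ in each variable and agrees with $\psi(Av+c)$ on $H^m$.

The polynomials $V,P_0,\dots,P_m$ all have degree at most $3(h-1)$ in each variable. So every step is applied to an admissible table. None of the rules depends on $v$. ∎

## D Theorems and proofs

Both simulations use at most $J\le q$ line steps. By proposition 4, the resulting networks have
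$$\text{width}\le q^{2m+3h},\qquad\text{depth}\le q^{3h+1}.\tag{5}$$

For $h=3$, we have $q=O(D\log s/\epsilon^2)$. The depth is then polynomial in $D\log s/\epsilon$, and the width is $(D\log s/\epsilon)^{O(\log s)}$.

Now let $h$ be the least power of three that is at least $\sqrt{\log_2s}$. Then $m+h=O(\log s/\log\log s)$ and $\log q=O(\log(D/\epsilon)+\log\log s)$. So (5) gives the size bound (1).

### D.1 Theorem 1 - every circuit at gradient scale 1

**Theorem 1.** *Let $C:\{0,1\}^n\to\{0,1\}$ be a circuit of width $s$ and depth $D$. Then there are a folding network $f$ satisfying (5), a matrix $P$ with orthonormal columns, a vector $p_0$, a unit vector $u$ and a number $\gamma\ge1-\epsilon$ such that*
$$\langle u,f(Px+p_0)\rangle=\gamma\,(2C(z)-1)$$
*for all $z\in\{0,1\}^n$, where $x=2z-\mathbf 1\in\{\pm1\}^n$.*

**Proof.** *Embedding.* Let $S=h^m$ and $\alpha_0=\beta_0=\sqrt{2S}$. Condition (3) of proposition 4 holds. Define
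$$T_0(a,b)=v^0(\kappa(a_1),\dots,\kappa(a_m)).$$
Each input bit $z_i$ is stored on a set $R_i$ of $|R|/S$ sites, and these sets are disjoint. All other sites store 0. We have
$$e_{r,z_i}=\tfrac12(e_{r,0}+e_{r,1})+\tfrac{x_i}2(e_{r,1}-e_{r,0}).$$
Hence $[T_0]_{\alpha_0,\beta_0}=p_0+\sum_ix_ip_i$, where $p_0$ does not depend on $x$ and
$$p_i=\frac{\alpha_0}{2\sqrt{|R|}}\sum_{r\in R_i}(e_{r,1}-e_{r,0}).$$
The vectors $p_1,\dots,p_n$ have disjoint supports and squared length $\alpha_0^2/(2S)=1$. Let them be the columns of $P$.

*Encoding.* For $i=1,\dots,m$, apply an encoding step in direction $a_i$. Its rule replaces a word by the polynomial of degree less than $h$ whose value at each $t\in H$ is the value of that word on $\kappa^{-1}(t)$. By induction, the table after $i$ steps is
$$\widetilde{v^0}\big(a_1,\dots,a_i,\kappa(a_{i+1}),\dots,\kappa(a_m)\big),$$
which is admissible for the next step. After $m$ steps, the table holds $v^0$.

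*Computation.* Apply $D$ gate rounds, alternating between the halves. The table now holds $v^D$. Then apply a linear round in which every row of $A$ selects the output bit. The extension of a constant vector is constant, so every site now stores $C(z)$.

We have used $m+(D+1)(m+2)\le J$ steps, of which $m$ were encoding steps. The final signal power therefore satisfies
$$\alpha^2\ge2S\,h^{-m}(1-4h/q)^J\ge2(1-\epsilon^2/16).$$

*Readout.* Let $u=(2|R|)^{-1/2}\sum_r(e_{r,1}-e_{r,0})$. Its inner product with the final state is $(2C(z)-1)\alpha/\sqrt2$. So $\gamma=\alpha/\sqrt2\ge1-\epsilon$. ∎

### D.2 Corollary 1 - real-valued networks

A *clipping layer* applies $t\mapsto\max(-1,\min(1,t))$ to each coordinate.

**Corollary 1.** *Let $g:[0,1]^d\to[0,1]$ be $\Lambda$-Lipschitz in the maximum norm, where $\Lambda\ge1$. Assume $g$ is computed by a ReLU network of depth $D$ whose description, with weights in fixed-point binary, takes $s$ bits. Put $\sigma=s+d\Lambda/\epsilon$.*

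*Then a network of affine layers, clipping layers and folding blocks approximates $g$ uniformly to within $\epsilon$. Its size is $\sigma^{O(1+\log D/\log\log\sigma)}$. The product of the Euclidean Lipschitz constants of its layers is $O((d\Lambda/\epsilon)^3)$.*

**Proof.** Let $N$ and $B$ be the least powers of two with $N\ge2\Lambda/\epsilon$ and $B\ge4d/\epsilon$. Define thresholds $t_k=k/(NB)$ for $0\le k\le NB$. The first two layers compute $y_{i,k}$, the clipped value of $2NB(x_i-t_k)$.

For each $i$, at most one $y_{i,k}$ differs from $\pm1$. Group the $y_{i,k}$ by the residue $j$ of $k$ modulo $B$, and call $j$ *good* if its group consists of signs only. All but at most $d$ residues are good.

For good $j$, let $\hat x_i$ be the largest threshold of residue $j$ below $x_i$, or 0 if there is none. The signs in group $j$ determine $\hat x$, and $\|x-\hat x\|_\infty\le1/N$.

For each residue $j$ and each $1\le l\le B$, consider a circuit that reads group $j$ and tests whether $g(\hat x)\ge l/B$. All numbers in this computation have $\sigma^{O(1)}$ bits. Multiplication, iterated addition and comparison have circuits of polynomial size and logarithmic depth (Vollmer, 1999). So the circuit can be chosen with width $\sigma^{O(1)}$ and depth $O(D\log\sigma)$.

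Simulate these $B^2$ circuits side by side, using theorem 1 with accuracy $\frac12$ and size bound (1). Divide each output by its $\gamma$ and clip it. Return $(1+\bar y)/2$, where $\bar y$ is the mean of the clipped outputs.

The result is an average over $j$ of numbers in $[0,1]$. For good $j$, that number is $\lfloor Bg(\hat x)\rfloor/B$. The error is thus at most $\Lambda/N+1/B+d/B\le\epsilon$.

The first affine layer has norm $2NB\sqrt{NB+1}$. Copying each group to $B$ circuits has norm $\sqrt B$. Dividing by $\gamma$ has norm at most 2, and the final average has norm $1/(2B)$. All other layers are 1-Lipschitz. The product is $O((NB)^{3/2})$, which is $O((d\Lambda/\epsilon)^3)$. ∎

### D.3 Theorem 2 - computation without collapse

**Theorem 2.** *There are maps $E,E'$ from $\{0,1\}^n$ to unit vectors, depending only on $n,s,D,\epsilon,h$, such that:*

1. *$|E(z)-E'(z)|\le\epsilon$ for all $z$, and $\langle E'(z),E'(z')\rangle\le\epsilon$ for all $z\ne z'$.*
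2. *For every circuit $C:\{0,1\}^n\to\{0,1\}^n$ of width $s$ and depth $D$, some folding network $f$ satisfying (5) has $f(E(z))=E'(C(z))$ for all $z$.*
3. *If $C$ is injective and $z\ne z'$, the representations of $E(z)$ and $E(z')$ have inner product in $[0,\epsilon]$ at every layer of $f$.*

**Proof.** Let $T_z(a,b)=\widetilde{v^0}(a)$, where $v^0$ is $z$ padded with zeros. Let $\beta_0=\epsilon/4$ and $\alpha_0^2=1-\beta_0^2$, and set $E(z)=[T_z]_{\alpha_0,\beta_0}$. Condition (3) of proposition 4 holds because $1+\alpha_0^2/\beta_0^2=16/\epsilon^2\le q/2$.

Apply the $D$ gate rounds of $C$, followed by a linear round that sets all but the first $n$ entries to zero. If the number of rounds so far is odd, add a linear round with $A=I$. The final table is $T_{C(z)}$.

The number of steps is at most $J$ and does not depend on $C$. So neither do the final amplitudes $\alpha,\beta$. Set $E'(z)=[T_z]_{\alpha,\beta}$. This gives claim (2).

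Each step moves at most $4h/q$ from the signal power to the bias power. Hence
$$\beta^2-\beta_0^2=\alpha_0^2-\alpha^2\le4hJ/q\le\epsilon^2/16.$$
Since $(y-y')^2\le|y^2-y'^2|$ for $y,y'\ge0$, we get
$$|E(z)-E'(z)|^2=(\alpha_0-\alpha)^2+(\beta-\beta_0)^2\le\epsilon^2/8.$$

The Schwartz–Zippel lemma states that a nonzero polynomial of total degree $k$ vanishes on at most a $k/q$ fraction of $\mathbb F^m$. So for $z\ne z'$, the tables $T_z$ and $T_{z'}$ agree on at most a fraction $mh/q\le\epsilon^2/64$ of the sites. By (2),
$$\langle E'(z),E'(z')\rangle\le\epsilon^2/64+\epsilon^2/8\le\epsilon.$$
This gives claim (1).

For claim (3), the inner product is nonnegative at the input by (2). It is at most $\epsilon$ at the output by claims (1) and (2). By proposition 1, it is nondecreasing in between. ∎

### D.4 Corollary 2 - no pseudo-linearity

**Corollary 2.** *Fix $\epsilon$. For every $n$, there is a bijective circuit $C$ for which the network of theorem 2 has size $n^{O(1)}$ and, for uniformly random $z$,*
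$$\min_{g\text{ affine}}\mathbb E\,|f(E(z))-g(E(z))|^2\ge\Big(1-\frac w{2^n-1}\Big)\,\mathbb E\,|f(E(z))-\mathbb Ef(E(z))|^2,$$
*where $w$ is the width of $f$.*

**Proof.** Let $C$ be a uniformly random invertible affine map of $\mathbb F_2^n$. All such maps have circuits of a common width $O(n^2)$ and a common depth $O(\log n)$. So $E$ and $E'$ do not depend on $C$, and the size (1) is $n^{O(1)}$.

Call a function on $\{0,1\}^n$ *centered* if its mean is zero. Let $\Pi$ be the orthogonal projection onto the span of the centered coordinates of $E$. Its rank is at most $w$.

Let $\phi$ be a centered coordinate of $E'$. For $z\ne z'$, the pair $(C(z),C(z'))$ is uniform among pairs of distinct points. So the second moment matrix of the random vector $\phi\circ C$ is constant on the diagonal and constant off it. It also annihilates constants and has trace $|\phi|^2$. It therefore equals $|\phi|^2/(2^n-1)$ times the projection onto centered functions. Hence
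$$\mathbb E_C|\Pi(\phi\circ C)|^2\le\frac w{2^n-1}|\phi|^2.$$
Sum over the coordinates of $E'$, and choose a $C$ for which the sum is at most its expectation. Up to the factor $2^n$, the sum $\sum_\phi|\Pi(\phi\circ C)|^2$ is the variance explained by the best affine fit, and $\sum_\phi|\phi|^2$ is the total variance. ∎

### D.5 Corollary 3 - flattening

**Corollary 3.** *Assume that for every folding network $f$ of size $N$ and every unit vector $u$, some ReLU network of depth $(\log N)^{O(1)}$ and size $2^{(\log N)^{O(1)}}$ approximates $\langle u,f(\cdot)\rangle$ to within $\frac14$ on the unit sphere.*

*Then every single-output circuit with $s$ gates and inputs is computed by the sign of a ReLU network of depth $(\log s)^{O(1)}$ and size $2^{(\log s)^{O(1)}}$.*

**Proof.** Pad the output bit with zeros to length $n$ and apply theorem 2 with $\epsilon=\frac1{10}$ and $h=3$. The network $f$ has $\log N=O(\log^2s)$. Its two possible outputs are unit vectors with inner product at most $\frac1{10}$. Let $u$ be their normalized difference. Then $\langle u,f(E(z))\rangle$ has absolute value greater than $\frac12$, and its sign gives the output bit. The flattened network has the same sign.

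It remains to compute $E$. Each coordinate of $E(z)$ is either a constant, or a constant times the indicator that a fixed $\mathbb F$-linear combination of the bits of $z$ takes a given value. One ReLU layer adds two field elements in one-hot form:
$$\mathbf 1[y+y'=t]=\sum_{t'\in\mathbb F}\mathrm{ReLU}\big(\mathbf 1[y=t']+\mathbf 1[y'=t-t']-1\big).$$
A binary tree of such additions at each site computes $E$ with depth $O(\log s)$ and size $(sN)^{O(1)}$. Composing the two networks proves the claim. ∎

### D.6 Theorem 3 - width limits nonlinearity

**Theorem 3.** *Let $F_1,\dots,F_T$ be 1-Lipschitz, length-preserving maps on $\mathbb R^w$. Let $x_1^0,\dots,x_N^0$ be unit vectors, and set $x_i^t=F_t(x_i^{t-1})$. Define*
$$\nu_t=\min_{Q\text{ orthogonal}}\frac1N\sum_i|x_i^t-Qx_i^{t-1}|^2.$$
*Assume $\langle x_i^T,x_j^T\rangle\le\langle x_i^0,x_j^0\rangle+\epsilon$ for all $i,j$. Then $\sum_t\nu_t^2\le2w\epsilon^2$.*

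**Proof.** Let $X_t$ be the matrix with rows $x_i^t$. Let $G_t=X_tX_t^\top$ and $\Delta_t=G_t-G_{t-1}$. Then $\Delta_t$ has rank at most $2w$, and its entries are nonnegative by the argument of proposition 1.

Write $\|\cdot\|_*$ for the sum of singular values and $\|\cdot\|_F$ for the Frobenius norm. Minimizing over $Q$ gives
$$N\nu_t=\operatorname{tr}G_t+\operatorname{tr}G_{t-1}-2\|X_{t-1}^\top X_t\|_*.$$
By the polar decomposition,
$$\|X_{t-1}^\top X_t\|_*=\|G_{t-1}^{1/2}G_t^{1/2}\|_*\ge\operatorname{tr}\big(G_{t-1}^{1/2}G_t^{1/2}\big).$$
The inequality of Powers and Størmer (1970) states that $\|G^{1/2}-G'^{1/2}\|_F^2\le\|G-G'\|_*$ for positive semidefinite $G$ and $G'$. Therefore
$$N\nu_t\le\|G_t^{1/2}-G_{t-1}^{1/2}\|_F^2\le\|\Delta_t\|_*\le\sqrt{2w}\,\|\Delta_t\|_F.$$
Because the entries are nonnegative,
$$\sum_t\|\Delta_t\|_F^2\le\Big\|\sum_t\Delta_t\Big\|_F^2\le N^2\epsilon^2.$$
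Squaring the previous inequality and summing over $t$ completes the proof. ∎
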